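# CONE ENLARGEMENTS AND A SQUARE ROOT LAW FOR THE DISTANCE TO CONVEX CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durea proved that small enlargements of a normal convex cone are pointed and nearly closed under addition, with an error linear in the enlargement parameter. We determine how far this can be reversed. Fix $\beta\in(0,1]$ and consider cones $K$ in which the sum of two unit vectors has norm at least $\beta$ and lies in the $\delta$-enlargement of $K$. The largest possible distance from such a cone to the family of convex cones is of order $\delta$ in each finite dimensional normed space of dimension at least two, of order $\sqrt\delta$ in each infinite dimensional B-convex space, and of order $1$ in each space that is not B-convex. The lower bound $\sqrt\delta/300$ holds in every infinite dimensional normed space, even if sums of arbitrary length are controlled. In Euclidean $n$-space the order is $\min\{\sqrt\delta,\delta\sqrt n\}$, up to a factor $\sqrt{\log n}$.

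**Keywords.** Approximate convexity; B-convex spaces; Cone enlargements; Normal cones.

**2020 Mathematics Subject Classification.** 46B20, 52A27, 90C29.

## 1. Introduction

The enlargement $K^{(1)\varepsilon}=\{u\mid d(u,K)\le\varepsilon\|u\|\}$ of a cone $K$ is used in variational analysis [1] and in the study of proper efficiency [2]. It need not be convex when $K$ is. As a replacement for convexity, Durea [2, Propositions 3.3 and 3.4] showed that, for a normal convex cone $C$ and small $\varepsilon$, the cone $C^{(1)\varepsilon}$ is pointed and the sum of two of its unit vectors lies in $C^{(1)\theta}$, with $\theta$ of order $\varepsilon$. We ask whether this can be strengthened to a characterization. If a uniformly pointed cone obeys such a sum rule with error $\delta$, must it agree with a convex cone up to enlargements of order $\delta$?

The closest earlier work concerns approximately convex sets and goes back to Hyers and Ulam [3]. A subset of the unit ball that is convex up to an error $\delta$ is within $\delta\lceil\log_2(n+1)\rceil$ of its convex hull in dimension $n$. A bound of order $\delta\log(1/\delta)$ holds precisely in B-convex spaces. For these results, and for lower bounds built from the entropy function, see Dilworth, Howard and Roberts [4] and the earlier papers of Bruck [5] and Casini and Papini [6]. They do not settle our question, because the convex hull of a cone can be far too large. Indeed, by [2, Remark 2.7], the convex hull of $C^{(1)\varepsilon}$ is dense in the space whenever the closed normal convex cone $C$ is not well-based.

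We show that for cones the loss is polynomial rather than logarithmic. Every infinite dimensional normed space contains a uniformly pointed cone that obeys the sum rule with error $\delta$ and is at distance at least $\sqrt\delta/300$ from every convex cone. All convex combinations of its unit vectors lie within $\delta/2$ of the cone, so the obstruction is different from the one measured in [4, 5, 6]. We also prove a matching upper bound in B-convex spaces. In Euclidean $n$-space, the best constant in a linear estimate has order $\sqrt n$. We have not found these estimates in the literature. Two complementary cases, namely spaces that are not B-convex and uniformly acute cones in Hilbert spaces, follow by adapting the known arguments for sets.

Section 2 introduces the quantity to be estimated and extends the sum rule to vectors of unequal length. Section 3 contains the main construction, and Section 4 the upper estimates. In Section 5 we collect the resulting orders and interpret them in terms of efficiency.

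All spaces are real and have dimension at least two. The closed unit ball and the unit sphere of $X$ are $D_X$ and $S_X$. A cone is a nonempty set invariant under multiplication by nonnegative scalars, and need not be convex. We put $S_K=K\cap S_X$ and $d_K=d(\cdot,K)$; the function $d_K$ is positively homogeneous and $1$-Lipschitz. On coordinate spaces, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the $\ell_1$ norm, $(e_i)$ is the canonical basis, $1_B$ is the indicator vector of $B$, and inequalities are coordinatewise. We write $[k]=\{1,\dots,k\}$, and logarithms are to base $2$.

We use two classical facts (see [7, Chapters 13 and 19]). By Dvoretzky's theorem, an infinite dimensional normed space contains $(1+\eta)$-isomorphic copies of $\ell_2^m$ for all $m$ and all $\eta>0$. A space is *B-convex* if the corresponding statement for $\ell_1^m$ fails. By Pisier's theorem, a B-convex space has type $p$ for some $p\in(1,2]$: there is $T$ such that $\mathbb E\|\sum\pm x_i\|\le T(\sum\|x_i\|^p)^{1/p}$ for all finite families, the signs being independent and uniform.

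## 2. The Sum Rule and General Properties

**Definition 2.1.** Let $\beta\in(0,2)$ and $\delta\in(0,1/2]$. We denote by $\mathcal K_X(\beta,\delta)$ the family of cones $K\ne\{0\}$ in $X$ such that
$$\|x+y\|\ge\beta\quad\text{and}\quad x+y\in K^{(1)\delta},\qquad\forall x,y\in S_K. \tag{2.1}$$
The distance from a cone $K$ to the convex cones is
$$\Delta(K)=\inf\{\varepsilon>0\mid K\subset C^{(1)\varepsilon}\text{ and }C\subset K^{(1)\varepsilon}\text{ for some convex cone }C\subset X\}.$$
Finally, $\omega_X(\beta,\delta)=\sup\{\Delta(K)\mid K\in\mathcal K_X(\beta,\delta)\}$.

These ranges of $\beta$ and $\delta$ are assumed from now on. One always has $\Delta(K)\le1$. Replacing $K$ by its closure affects neither (2.1) nor $\Delta(K)$.

**Remark 2.1.** For a convex cone, the first condition in (2.1) is normality. Let $C$ be a convex cone with $\alpha\|x\|\le\|x+y\|$ for $x,y\in C$, where $\alpha>0$. By [2, Proposition 3.4 (ii)] and its proof, for small $\varepsilon$ the cone $K=C^{(1)\varepsilon}$ satisfies (2.1) with $\beta=\alpha-\varepsilon(2+\alpha)$ and $\delta=2\varepsilon/\beta$. Here $\Delta(K)\le\varepsilon$. A converse with constants of the same order would mean that $\omega_X(\beta,\delta)=O(\delta)$.

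**Lemma 2.1.** *(i) If $K\in\mathcal K_X(\beta,\delta)$, then $\|u+v\|\ge\frac\beta2\max\{\|u\|,\|v\|\}$ for all $u,v\in K$.*

*(ii) For every cone $K$ and every $b\in\operatorname{conv}(K\cap D_X)$, one has $d_K(b)\le3\Delta(K)$.*

*Proof.* (i) Write $u=sx$ and $v=ty$ with $x,y\in S_K$ and, say, $s\ge t\ge0$. Add the inequalities $\|u+v\|\ge s-t$ and $\|u+v\|\ge s\beta-(s-t)$.

(ii) Let $C$ and $\varepsilon\le1$ be as in the definition of $\Delta(K)$. Since $d_C$ is convex, $d_C(b)\le\varepsilon$. For $z\in C$,
$$d_K(b)\le\|b-z\|+\varepsilon\|z\|\le(1+\varepsilon)\|b-z\|+\varepsilon.$$
Hence $d_K(b)\le3\varepsilon$. □

Condition (2.1) only concerns summands of equal norm. The next lemma removes this restriction.

**Lemma 2.2.** *There is $M\ge1$, depending only on $\beta$, such that every $K\in\mathcal K_X(\beta,\delta)$ satisfies*
$$d_K(u+v)\le d_K(u)+d_K(v)+M\delta(\|u\|+\|v\|),\qquad\forall u,v\in X. \tag{2.2}$$

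*Proof.* It suffices to prove that $d_K\le M\delta/2$ on each segment $[x,y]$ with $x,y\in S_K$. Indeed, this gives $d_K(u'+v')\le\frac12M\delta(\|u'\|+\|v'\|)$ for $u',v'\in K$, and only points $u'$ with $\|u'\|\le2\|u\|$ matter in computing $d_K(u)$.

For $u,v\neq0$, write $\hat u=u/\|u\|$ and
$$\mu(u,v)=\frac{\|v\|u+\|u\|v}{\|u\|+\|v\|}=\frac{\|u\|\|v\|}{\|u\|+\|v\|}(\hat u+\hat v).$$
Since $d(\hat u,S_K)\le2d_K(\hat u)$, condition (2.1) gives $d_K(\hat u+\hat v)\le2d_K(\hat u)+2d_K(\hat v)+2\delta$. Therefore
$$d_K(\mu(u,v))\le2\max\{d_K(u),d_K(v)\}+2\delta\|u\|. \tag{2.3}$$

Suppose first that $\|x-y\|\le1/2$, and let $h$ be the maximum of $d_K$ on $[x,y]$. By continuity, each point of $[x,(x+y)/2]$ equals $\mu(x,w)$ for some $w\in[x,y]$. The point $w$ is within $1/4$ of $x$ or $y$, so $\|w\|\ge3/4$. Take any $w'\in K$ with $\|w-w'\|\le1/4$; then $\|w'\|\ge1/2$. From $\mu(x,w)=x+(w-x)/(1+\|w\|)$ we get
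$$\|\mu(x,w)-\mu(x,w')\|\le\frac{\|w-w'\|}{1+\|w'\|}\left(1+\frac{\|w-x\|}{1+\|w\|}\right)\le\frac67\|w-w'\|.$$
By (2.3), $d_K(\mu(x,w'))\le2\delta$. Taking the infimum over $w'$ and treating the other half of the segment in the same way, we obtain $h\le\frac67h+2\delta$. Thus $h\le14\delta$.

Now let $x,y\in S_K$ be arbitrary. By Lemma 2.1 (i), all norms on $[x,y]$ lie in $[\beta/4,1]$. Subdivide $[x,y]$ repeatedly, cutting each piece $[u,v]$ at $\mu(u,v)$. After $j$ rounds the pieces have length at most $2(1+\beta/4)^{-j}$, and (2.3) gives $d_K\le(2^{j+1}-2)\delta$ at their endpoints. Fix $j=j(\beta)$ so that the lengths are at most $\beta/32$, and put $\sigma=2^{j+4}\delta/\beta$.

If $\sigma>1/8$, then $d_K\le1<8\sigma$ on $[x,y]$ and we are done. Otherwise consider a piece $[u,v]$. We have $\|\hat u-\hat v\|\le2\|u-v\|/\|u\|\le1/4$, and there are $x',y'\in S_K$ within $\sigma$ of $\hat u,\hat v$, respectively. The first case applies to $x',y'$, so $d_K\le14\delta+\sigma$ on $[\hat u,\hat v]$. The same bound holds on $[u,v]\subset[0,1]\cdot[\hat u,\hat v]$. □

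## 3. A Square Root Lower Bound

Our cone will contain vectors $x_i$, each belonging to $k$ blocks. The sum over a block will miss the cone in a prescribed direction, and the $k$ blocks through one vector will prescribe $k$ orthogonal directions. A small displacement of $x_i$ can then do little to correct all of its blocks. The combinatorial condition below is an expansion property. Such properties were used in stability theory, to prove upper bounds, by Kalton and Roberts [8].

**Definition 3.1.** Let $k\ge4$. A *$k$-scheme* is a nonempty finite set $I$ with partitions $\mathcal P_1,\dots,\mathcal P_k$ into blocks of $k$ elements, such that for every choice of blocks $B_c\in\mathcal P_c$, $c\in[k]$, there are pairwise disjoint sets $U_c\subset B_c$ of $k-2$ elements each.

**Example 3.1.** Let $I=[k]^k$ and let $\mathcal P_c$ consist of the lines parallel to the $c$-th axis. Choose one line in each direction. The incidence graph between these lines and their points has no cycle, since a coordinate changed along one line cannot be restored along the others. Root each component. The sets of children of the chosen lines are disjoint and have at least $k-1$ elements each. Hence this is a $k$-scheme.

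Given a $k$-scheme, define $F:\mathbb R_+^I\to\mathbb R_+^k$ by
$$F_c(a)=\max_{B\in\mathcal P_c}\ \min_{U\subset B,\ \#U=k-2}\ \sum_{i\in U}a_i.$$
The map $F$ is positively homogeneous, and $F(e_i)=0$ for all $i$. Since $k-2-k/4\ge k/4$, for $B\in\mathcal P_c$ we also have
$$\sum_{i\in B}\max\{1-a_i,0\}\le\frac k4\quad\Longrightarrow\quad F_c(a)\ge\frac k4. \tag{3.1}$$

**Lemma 3.1.** *For all $a^1,\dots,a^N\in\mathbb R_+^I$ there is $v\in\mathbb R_+^k$ such that*
$$F\Big(\sum_la^l\Big)\le\sum_lF(a^l)+v\quad\text{and}\quad|v|\le\sqrt2\sum_l|a^l|.$$

*Proof.* Let $B_c$ attain the maximum defining $F_c(\sum_la^l)$, and choose $U_c$ as in Definition 3.1. For each $l$, the set $U_c$ has at most two elements outside a subset of $B_c$ that attains the inner minimum for $a^l$. Hence
$$F_c\Big(\sum_la^l\Big)\le\sum_l\sum_{i\in U_c}a^l_i\le\sum_l\big(F_c(a^l)+\sqrt2\,v^l_c\big),\qquad v^l_c=\Big(\sum_{i\in U_c}(a_i^l)^2\Big)^{1/2}.$$
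The sets $U_c$ are disjoint, so $|v^l|\le|a^l|$. Take $v=\sqrt2\sum_lv^l$. □

**Lemma 3.2.** *Consider a $k$-scheme, a cone $K\subset X$, a linear map $Q:X\to\ell_2^k$ with $\|Q\|\le2$, and points $x_i\in K\cap\ker Q$ with $\|x_i\|\le2$, $i\in I$. Let $\tau>0$ and $\gamma\in(0,1]$. Suppose that, for all $c\in[k]$ and $B\in\mathcal P_c$, the sum $s_B=\sum_{i\in B}x_i$ has norm at most $2\sqrt k$ and*
$$x\in K,\ \ \|x-s_B\|\le\gamma\sqrt k\quad\Longrightarrow\quad(Qx)_c\ge\frac{\tau k}4. \tag{3.2}$$
*Then*
$$\Delta(K)\ge\min\left\{\frac\gamma{8\sqrt k},\frac{\tau\sqrt k}{48}\right\}.$$

*Proof.* Let $0<\varepsilon<\gamma/(8\sqrt k)$, and let $C$ be a convex cone with $K\subset C^{(1)\varepsilon}$ and $C\subset K^{(1)\varepsilon}$. Choose $y_i\in C$ with $\|y_i-x_i\|\le3\varepsilon$. Then $|Qy_i|\le6\varepsilon$.

For $B\in\mathcal P_c$, the sum $\sigma_B=\sum_{i\in B}y_i$ belongs to $C$, and $\|\sigma_B-s_B\|\le3\varepsilon k\le\frac38\gamma\sqrt k$. In particular $\|\sigma_B\|<3\sqrt k$, so some $x\in K$ satisfies $\|x-\sigma_B\|\le3\varepsilon\sqrt k$. This point is within $\gamma\sqrt k$ of $s_B$, and (3.2) gives
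$$(Q\sigma_B)_c\ge\frac{\tau k}4-6\varepsilon\sqrt k.$$
There are exactly $\#I$ pairs $(c,B)$. Averaging over them and using the Cauchy–Schwarz inequality, we find
$$\frac{\tau k}4-6\varepsilon\sqrt k\le\frac1{\#I}\sum_{i\in I}\sum_{c=1}^k(Qy_i)_c\le6\varepsilon\sqrt k.$$
Thus $\varepsilon\ge\tau\sqrt k/48$. □

**Example 3.2.** For the scheme of Example 3.1, consider the following subcone of a Euclidean orthant:
$$K=\{(a,h)\in\mathbb R^I_+\times\mathbb R_+^k\mid h\ge F(a)/k\}.$$
By Lemma 3.1, it satisfies (2.1) with $\beta=\sqrt2$ and $\delta=2/k$. By (3.1), Lemma 3.2 applies with $x_i=(e_i,0)$, $Q(a,h)=h$, $\tau=1/k$ and $\gamma=1/4$. It gives $\Delta(K)\ge1/(48\sqrt k)$.

Embedding this example in another space is not enough, since an approximating convex cone could leave the Euclidean subspace. We therefore place $a$ in a subspace and $h$ in a quotient.

**Theorem 3.1.** *Let $X$ be an infinite dimensional normed space and $\delta\in(0,1/2]$. There is $K\in\mathcal K_X(1,\delta)$ with $\Delta(K)\ge\sqrt\delta/300$ and*
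$$d_K(x^1+\dots+x^N)\le\frac\delta2\sum_{l=1}^N\|x^l\|\qquad\text{for all }N\text{ and all }x^1,\dots,x^N\in K. \tag{3.3}$$

*Proof.* Put $\tau=\delta/38$ and $k=\lceil1/\tau\rceil$, and take a $k$-scheme. Dvoretzky's theorem in $X^*$ provides functionals $\xi_1,\dots,\xi_k$ with $\frac32|\lambda|\le\|\sum\lambda_c\xi_c\|\le2|\lambda|$ for $\lambda\in\mathbb R^k$. Let $Qx=(\xi_c(x))_c$, so that $\|Q\|\le2$. The convex set $Q(D_X)\subset\mathbb R^k$ has support function at least $\frac32|\cdot|$, hence contains the closed unit ball. Thus each $v\in\mathbb R^k$ has a preimage of norm at most $|v|$.

Dvoretzky's theorem in $\ker Q$ provides a linear map $J:\mathbb R^I\times\mathbb R\to\ker Q$ with $|z|\le\|Jz\|\le1.1|z|$. Define
$$K=\{J(a,t)+y\mid a\in\mathbb R_+^I,\ t\ge0,\ y\in X,\ \|y\|\le t/10,\ Qy\ge\tau F(a)\}.$$
For all $a\in\mathbb R^I$, $t\ge0$ and $\|y\|\le t/10$, we have
$$0.9\,|(a,t)|\le\|J(a,t)+y\|\le1.2\,|(a,t)|. \tag{3.4}$$
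Vectors with nonnegative coordinates have nonnegative inner products. Hence (3.4) gives $\|x+x'\|\ge0.9\sqrt2/1.2>1$ for $x,x'\in S_K$.

Let $x^l=J(a^l,t^l)+y^l$ be points of $K$, represented as in its definition, and take $v$ from Lemma 3.1. Choose $w\in X$ with $Qw=\tau v$ and $\|w\|\le\tau|v|$. Then $\sum_lx^l+w+J(0,10\|w\|)\in K$, whence
$$d_K\Big(\sum_lx^l\Big)\le12\tau|v|\le\frac{12\sqrt2}{0.9}\,\tau\sum_l\|x^l\|\le19\tau\sum_l\|x^l\|.$$
This is (3.3), and it follows that $K\in\mathcal K_X(1,\delta)$.

Finally, put $x_i=J(e_i,0)\in K$ and $\gamma=1/5$. Let $B\in\mathcal P_c$. If $x=J(a,t)+y\in K$ is within $\gamma\sqrt k$ of $s_B=J(1_B,0)$, then $|a-1_B|\le\frac29\sqrt k$ by (3.4). The Cauchy–Schwarz inequality and (3.1) give $(Qx)_c\ge\tau F_c(a)\ge\tau k/4$. Since $1\le k\tau\le1+\tau$, Lemma 3.2 yields
$$\Delta(K)\ge\min\left\{\frac1{40\sqrt k},\frac{\tau\sqrt k}{48}\right\}\ge\frac{\sqrt\tau}{48}\ge\frac{\sqrt\delta}{300}.\qquad\square$$

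Example 3.2 has dimension $k^k+k$. To reduce it, we first find a smaller scheme by the usual counting argument for random expanders.

**Lemma 3.3.** *Let $k\ge4$ and $q=8k^5$. There is a $k$-scheme on $I=[k]\times[q]$ whose blocks all have the form $\{(t,j_t)\mid t\in[k]\}$.*

*Proof.* Take independent uniform permutations $\pi_{c,t}$ of $[q]$, for $c,t\in[k]$. Let $\mathcal P_c$ consist of the blocks $\{(t,\pi_{c,t}(j))\mid t\in[k]\}$, $j\in[q]$.

For $1\le s\le k$, there are at most $(kq)^s$ ways to select $s$ different values of $c$ and one index $j$ for each. Reveal the $ks$ entries of the selected blocks one at a time. Each repeats an earlier point with conditional probability at most $k/q$. So the probability that some selection has at least $2s$ repetitions is at most
$$\sum_{s=1}^k(kq)^s\binom{ks}{2s}\Big(\frac kq\Big)^{2s}\le\sum_{s\ge1}\Big(\frac{\mathrm e^2k^5}{4q}\Big)^s<1.$$
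Consequently, for some permutations, any $s$ blocks taken from different partitions cover at least $(k-2)s$ points. Hall's marriage theorem, applied to $k-2$ copies of each chosen block, gives the sets $U_c$. □

**Proposition 3.1.** *Let $k\ge4$ be an integer, $\theta\in(0,1)$ and $\delta k\le\theta^2$. If $X$ is a Hilbert space with*
$$\dim X\ge k\left(3+\left\lceil\frac{\log(8k^5)}{\log(1/\theta)}\right\rceil\right),$$
*then $\omega_X(\sqrt2,\delta)\ge\delta\sqrt k/96$.*

*Proof.* Use the scheme of Lemma 3.3, and put $r=\lceil\log q/\log(1/\theta)\rceil$, $\rho=\theta^2/2$ and $\tau=\delta/2$. By comparison of volumes, a maximal $\theta$-separated subset of the unit ball of $\mathbb R^r$ has at least $\theta^{-r}\ge q$ points. Lifting them to a hemisphere, we get unit vectors $z_1,\dots,z_q\in\mathbb R^{r+1}$ with $\langle z_j,z_{j'}\rangle\le1-\rho$ for $j\ne j'$.

Define $A:\mathbb R^I\to(\mathbb R^{r+2})^k$ by $(Aa)_t=\sum_ja_{(t,j)}(1,z_j)$, and let
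$$K=\{(Aa,h)\mid a\in\mathbb R_+^I,\ h\in\mathbb R^k,\ h\ge\tau F(a)\}\subset\ell_2^{k(r+3)}\subset X.$$
The vectors $(1,z_j)$ have nonnegative inner products. So do any two elements of $K$, and $|Aa|\ge\sqrt2|a|$ for $a\ge0$. By Lemma 3.1, $d_K(x+x')\le2\tau=\delta$ for $x,x'\in S_K$. Thus $K\in\mathcal K_X(\sqrt2,\delta)$.

Let $Q$ be the orthogonal projection of $X$ onto the $h$-coordinates, $x_i=(Ae_i,0)$ and $\gamma=\rho/6$. Then $\|x_i\|=\sqrt2$ and $\|s_B\|=\sqrt{2k}$. To check (3.2), let $B=\{(t,j_t)\mid t\in[k]\}$ and $a\ge0$, and suppose that $w=Aa-A1_B$ has norm at most $\gamma\sqrt k$. The functional
$$\varphi_t(s,z)=\rho^{-1}\big((\rho-1)s+\langle z,z_{j_t}\rangle\big)$$
has norm at most $\sqrt2/\rho$. It equals $1$ at $(1,z_{j_t})$ and is nonpositive at every other $(1,z_j)$. Therefore
$$a_{(t,j_t)}\ge\varphi_t((Aa)_t)\ge1-\sqrt2\,|w_t|/\rho.$$
Since $\sum_t\sqrt2|w_t|/\rho\le\sqrt2k/6<k/4$, condition (3.2) follows from (3.1). As $\tau k\le\rho$, Lemma 3.2 gives $\Delta(K)\ge\tau\sqrt k/48$. □

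## 4. Upper Estimates

We use Maurey's sampling method [9]; compare the treatment of sets in spaces of type $p$ in [4, Section 6]. To avoid a logarithmic loss, we keep track of the norm of the barycenter.

Let $K\in\mathcal K_X(\beta,\delta)$ and $b\in\operatorname{conv}S_K$. Let $Z_0$ be a random vector with finitely many values, all in $S_K$, and with mean $b$. Let $Z_j$ be the average of $2^j$ independent copies of $Z_0$, and put $\eta_j=\mathbb E\|Z_j-b\|$. By (2.2), $\mathbb E\,d_K(Z_{j+1})\le\mathbb E\,d_K(Z_j)+M\delta\,\mathbb E\|Z_j\|$. Hence, for every integer $L\ge1$,
$$\mathbb E\,d_K(Z_L)\le M\delta\Big(L\|b\|+\sum_{j=0}^{L-1}\eta_j\Big). \tag{4.1}$$

**Proposition 4.1.** *(i) If $X$ has type $p>1$ with constant $T$, then $\omega_X(\beta,\delta)\le\kappa\sqrt\delta$, where $\kappa$ depends only on $\beta,p,T$.*

*(ii) If $X$ is a Hilbert space and $\beta>\sqrt2$, then $\omega_X(\beta,\delta)\le\kappa\,\delta\log(1/\delta)$, where $\kappa$ depends only on $\beta$.*

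*Proof.* (i) Symmetrization gives $\eta_j\le2T\,2^{-j(1-1/p)}$. Apply (4.1) with $L=\lceil(1-1/p)^{-1}\log(1/\delta)\rceil$ and use $d_K(b)\le\mathbb E\,d_K(Z_L)+\eta_L$. We obtain $\Lambda=\Lambda(\beta,p,T)$ such that
$$d_K(b)\le\Lambda\delta\big(1+\|b\|\log(1/\delta)\big),\qquad\forall b\in\operatorname{conv}S_K. \tag{4.2}$$
Since $\Delta\le1$, we may assume that $\delta$ is small enough to have $2\Lambda\delta\log(1/\delta)\le\beta\sqrt\delta/4$.

Fix $x_0\in S_K$ and consider the convex cone
$$C=\operatorname{cone}\big(\sqrt\delta\,x_0+\operatorname{conv}S_K\big).$$
Clearly $K\subset C^{(1)\sqrt\delta}$. Let $z=\sqrt\delta\,x_0+b$ with $b\in\operatorname{conv}S_K$. Lemma 2.1 (i) and (4.2) give
$$\|z\|\ge\frac{\beta\sqrt\delta}2-d_K(b)\ge\frac{\beta\sqrt\delta}4.$$
In particular, $C$ is well-based. Applying (4.2) to $z/(1+\sqrt\delta)\in\operatorname{conv}S_K$, we get
$$d_K(z)\le\Lambda\delta\big(2+\|z\|\log(1/\delta)\big)\le\Big(\frac{8\Lambda}\beta+1\Big)\sqrt\delta\,\|z\|.$$
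This gives the other inclusion, with $\kappa=8\Lambda/\beta+1$.

(ii) Here $\langle x,y\rangle\ge\beta^2/2-1>0$ for $x,y\in S_K$, so $\|b\|^2\ge\beta^2/2-1$ on $\operatorname{conv}S_K$. By (4.2), the cone $C=\operatorname{conv}K$ gives the estimate. □

**Proposition 4.2.** *One has $\omega_{\ell_2^n}(\beta,\delta)\le\kappa\,\delta\sqrt n$, where $\kappa$ depends only on $\beta$. For every finite dimensional $X$, one has $\omega_X(\beta,\delta)\le\kappa'\delta$, where $\kappa'$ depends only on $X$ and $\beta$.*

*Proof.* Let $K\in\mathcal K_{\ell_2^n}(\beta,\delta)$. If $\delta>\beta/(96Mn)$, use Proposition 4.1 (i) with $p=2$ and $T=1$. So assume that $\delta\le\beta/(96Mn)$, and put $L=\lceil\log(n+1)\rceil\le2\sqrt n$. For every finite family,
$$d_K\Big(\sum u_i\Big)\le\sum g(u_i),\qquad g(u)=d_K(u)+ML\delta\|u\|. \tag{4.3}$$
For at most $2^L$ terms this follows from (2.2) by repeated pairing. The general case reduces to $n+1$ terms by Carathéodory's theorem for cones, applied to the vectors $(u_i,g(u_i))\in\mathbb R^{n+1}$, because $g$ is positively homogeneous.

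In a Hilbert space, $\eta_j\le2^{-j/2}$. For $b\in\operatorname{conv}S_K$, inequalities (4.3) and (4.1) therefore give
$$d_K(b)\le\mathbb E\,g(Z_L)\le M\delta(2L\|b\|+5). \tag{4.4}$$

It remains to bound $\|b\|$ from below. Averaging over $u\in\{\pm n^{-1/2}\}^n$ and using Khintchine's inequality, we find a unit vector $u$ with $\mathbb E|\langle u,Z_0\rangle|\ge1/(2\sqrt n)$. Let $b_+=\mathbb E\big[Z_0\,1_{\{\langle u,Z_0\rangle\ge0\}}\big]$ and $b_-=b-b_+$. Then $\langle u,b_+-b_-\rangle\ge1/(2\sqrt n)$, so one of $b_\pm$ has norm at least $1/(4\sqrt n)$. By (4.3), $d_K(b_\pm)\le ML\delta$. Approximating $b_\pm$ by points of $K$ and using Lemma 2.1 (i), we obtain
$$\|b\|\ge\frac\beta{8\sqrt n}-3ML\delta\ge\frac\beta{16\sqrt n}.$$
Now (4.4) gives $d_K(b)\le M(4+80/\beta)\delta\sqrt n\,\|b\|$, and we can take $C=\operatorname{conv}K$.

For a general finite dimensional $X$, choose a Euclidean norm with $\|\cdot\|\le|\cdot|\le R\|\cdot\|$. By Lemmas 2.1 (i) and 2.2, a cone in $\mathcal K_X(\beta,\delta)$ satisfies (2.1) for this norm with parameters $\beta/(2R)$ and $4R^2M\delta/\beta$. The change of norm alters $\Delta$ by a factor at most $R$. If the second parameter is at most $1/2$, the first part applies. Otherwise $\Delta\le1$ suffices. □

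## 5. Exact Orders and an Application to Efficiency

Three simpler lower bounds complete the picture. The last two are conic versions of the entropy examples in [4].

**Proposition 5.1.** *(i) In every $X$, one has $\omega_X(\sqrt2,\delta)\ge\delta/12$.*

*(ii) If $X$ is not B-convex, then $\omega_X(1,\delta)\ge1/24$.*

*(iii) If $X$ is an infinite dimensional Hilbert space, then $\omega_X(\beta,\delta)\ge\kappa\,\delta\log(1/\delta)$, where $\kappa>0$ depends only on $\beta\in(0,2)$.*

*Proof.* (i) Take $x,y\in S_X$ with $\|x-y\|=\delta$, and let $K=\mathbb R_+x\cup\mathbb R_+y$. Then $\|x+y\|\ge3/2$ and $d_K(x+y)\le\delta$, so $K\in\mathcal K_X(\sqrt2,\delta)$. For real $s$ we have $\big||s|-1\big|\le\|y-sx\|$, hence $2\|y-sx\|\ge\min_\pm\|y\pm x\|=\delta$. The same holds with $x$ and $y$ exchanged. Thus $d_K((x+y)/2)\ge\delta/4$, and Lemma 2.1 (ii) applies.

For the other two items, let $m\ge2$ and $H(a)=\sum_ia_i\log(|a|_1/a_i)$ on $\mathbb R_+^m$, where terms with $a_i=0$ are omitted. Then $H(e_i)=0$ and $0\le H(a)\le|a|_1\log m$. By [4, Proposition 2.6] and homogeneity,
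$$0\le H(a+a')-H(a)-H(a')\le|a|_1+|a'|_1. \tag{5.1}$$
Put $u=(1/m,\dots,1/m)$. If $|a-u|_1\le1/4$, then $|a|_1\ge3/4$ and at least $m/2$ coordinates of $a$ lie in $[1/(2m),3/(2m)]$. Hence
$$|a-u|_1\le\tfrac14\quad\Longrightarrow\quad H(a)\ge\tfrac14\log(m/2). \tag{5.2}$$

(ii) Choose $m$ with $\delta\log(m/2)\ge2$ and a linear map $J:\mathbb R^{m+1}\to X$ with $|z|_1\le\|Jz\|\le2|z|_1$. Let
$$K=\{J(a,t)\mid a\ge0,\ t\ge\delta H(a)/2\}.$$
The $\ell_1$ norm is additive on the orthant, so (5.1) gives $K\in\mathcal K_X(1,\delta)$. By (5.2), $d_K(J(u,0))\ge1/4$. Since $\frac12J(u,0)\in\operatorname{conv}(K\cap D_X)$, Lemma 2.1 (ii) gives the result.

(iii) Take $m=\lceil4/\delta\rceil$, so that $\delta\log m\le2$, and let
$$K=\{(R|a|_1,\,a,\,\delta H(a))\mid a\in\mathbb R^m_+\}\subset\ell_2^{m+2}\subset X.$$
The component orthogonal to the first axis has norm at most $\sqrt5|a|_1$. So the first condition in (2.1) holds for a sufficiently large $R=R(\beta)\ge1$, and the second follows from (5.1). By (5.2),
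$$d_K(R,u,0)\ge\tfrac14\min\{m^{-1/2},\,\delta\log(m/2)\}\ge\tfrac1{12}\delta\log(1/\delta).$$
The point $(R,u,0)$ is the average of the points $(R,e_i,0)\in K$, whose norms are at most $2R$. Lemma 2.1 (ii) finishes the proof. □

Below, $f\lesssim g$ means that $f\le\kappa g$ for all $\delta\in(0,1/2]$ under consideration, with $\kappa$ independent of $\delta$. We write $f\asymp g$ if also $g\lesssim f$. Notice that $\omega_X(\beta,\delta)$ is nonincreasing in $\beta$.

**Theorem 5.1.** *Let $X$ be a normed space of dimension at least two and let $0<\beta\le1$. With constants depending on $X$ and $\beta$,*
$$\omega_X(\beta,\delta)\asymp\begin{cases}\delta,&\text{if }X\text{ is finite dimensional},\\ \sqrt\delta,&\text{if }X\text{ is infinite dimensional and B-convex},\\ 1,&\text{if }X\text{ is not B-convex}.\end{cases}$$

*Proof.* The first case follows from Propositions 4.2 and 5.1 (i). The second follows from Proposition 4.1 (i) and Theorem 3.1. The third follows from Proposition 5.1 (ii) and $\Delta\le1$. □

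**Theorem 5.2.** *The following hold with constants depending only on $\beta$, and in (iii) also on $\eta$.*

*(i) If $X$ is an infinite dimensional Hilbert space, then $\omega_X(\beta,\delta)\asymp\sqrt\delta$ for $0<\beta\le\sqrt2$, and $\omega_X(\beta,\delta)\asymp\delta\log(1/\delta)$ for $\sqrt2<\beta<2$.*

*(ii) If $n\ge2$ and $0<\beta\le\sqrt2$, then*
$$\min\Big\{\sqrt\delta,\ \delta\sqrt{n/\log n}\Big\}\lesssim\omega_{\ell_2^n}(\beta,\delta)\lesssim\min\big\{\sqrt\delta,\ \delta\sqrt n\big\}.$$

*(iii) If $n\ge2$, $0<\beta\le\sqrt2$, $\eta>0$ and $\delta\le n^{-1-\eta}$, then $\omega_{\ell_2^n}(\beta,\delta)\asymp\delta\sqrt n$.*

*Proof.* The upper bounds are contained in Propositions 4.1 and 4.2, and the lower bound for $\beta>\sqrt2$ is Proposition 5.1 (iii). For the remaining lower bounds, apply Proposition 3.1 with $k=\lfloor s\rfloor$ and the following choices:

- in (i), $\theta=1/2$ and $s=1/(4\delta)$;
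- in (ii), $\theta=1/2$ and $s=\min\{1/(4\delta),\,n/(12\log n)\}$;
- in (iii), $\theta=n^{-\eta/2}$ and $s=n/(4+16/\eta)$.

In each case $\delta k\le\theta^2$. If $s\ge4$, the dimension requirement in (ii) and (iii) follows from $\log(8k^5)\le8\log n$, and we obtain a lower bound of order $\delta\sqrt s$. If $s<4$, Proposition 5.1 (i) gives a bound of that order. □

**Remark 5.1.** For $\beta\le\sqrt2$, Theorem 5.2 determines the order of $\omega_{\ell_2^n}$ when $\delta\ge(\log n)/n$ and when $\delta\le n^{-1-\eta}$. Between these ranges our bounds differ by a factor of order at most $\sqrt{\log n}$, and we do not know the exact order.

**Remark 5.2.** A point $\bar x\in\Omega\subset X$ is a minimum of $\Omega$ with respect to a cone $K$ if $(\Omega-\bar x)\cap(-K)=\{0\}$. As in [2, Section 5], minima with respect to $K^{(1)\varepsilon}$ are regarded as proper minima for $K$. The two inclusions defining $\Delta(K)$ hold exactly when, for all sets $\Omega$, every minimum for $C^{(1)\varepsilon}$ is a minimum for $K$ and every minimum for $K^{(1)\varepsilon}$ is a minimum for $C$. One implication is immediate, and the other follows by testing $\bar x=0$ on the segments $\Omega=[0,-u]$.

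Thus, in a B-convex space, an ordering cone satisfying (2.1) can be exchanged for a convex one at the price of a properness margin of order $\sqrt\delta$. By Theorem 3.1, in every infinite dimensional space there are such cones, with $\beta=1$, for which no margin below $\sqrt\delta/300$ suffices.
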